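# Beyond Separate Exploration: Exactly Truthful Bandit Learning with Near-Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that consults one expert per round sees little feedback, and its experts may distort their forecasts in order to be consulted again. For $N$ non-myopic experts and $T$ rounds, the best known exactly truthful mechanism has regret $\tilde O(N^{1/3}T^{2/3})$. Komiyama, Mehta and Mortazavi (2025) conjectured that no truthful mechanism can improve the exponent $2/3$. We disprove this conjecture. We propose the Margin-Weighted Bandit (MWB), under which honest reporting strictly maximizes an expert's probability of being selected in every future round. One variant has regret $O(\sqrt{NT\log T})$, within a factor $\sqrt{\log T}$ of the lower bound without incentives. A second variant has worst-case regret $O(\sqrt{NT}\log T)$ and polylogarithmic regret on stochastic instances with a gap. The main tool is an unbiased importance weight that is Lipschitz in the learner's state for every realization of its randomness. The same mechanism gives an ex-post monotone allocation rule with near-optimal regret for pay-per-click auctions with adversarial clicks.

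## 1 Introduction

Platforms often choose repeatedly among forecasters or prediction services, and they pay only the one they consult. The platform must learn which expert is best from the forecasts it buys. It must also give the experts a reason to report honestly, since an expert who values future selections may gain by exaggerating or hedging today.

Komiyama, Mehta and Mortazavi (2025) gave the first mechanism that meets both requirements exactly for non-myopic experts. It learns only from separate exploration rounds, whose schedule does not depend on the reports. This separation protects incentives, but it leads to regret $O(N^{1/3}T^{2/3}\log T)$. They conjectured that the dependence on $T$ is unavoidable for any truthful mechanism. Algorithms with $\sqrt T$ regret adapt their exploration to what they have seen, so one report changes which data are collected later, on every expert. We therefore ask:

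> *Can a bandit learner adapt its exploration to the reports and remain exactly truthful?*

We show that it can. Consider two runs that differ in one observed loss of expert $i$. That loss has a direct effect, which lowers the standing of $i$. It also has an indirect effect, because it changes the sampling noise in all later estimates. We design importance weights for which the indirect effect stays below half of the direct effect, over the whole horizon and with high probability. A small linear term in the selection rule then absorbs the failure probability, which makes truthfulness exact and strict.

### 1.1 Related Literature and Our Contributions

We draw on work about strategic experts, truthful bandit auctions, and the design and stability of learning algorithms.

Online learning with strategic experts was studied by Roughgarden and Schrijvers (2017) and Freeman et al. (2020). For *myopic* experts, who care only about the next round, Freeman et al. obtained $\tilde O(T^{2/3})$ bandit regret, and Zimmert and Marinov (2024) obtained $\tilde O(\sqrt T)$. For non-myopic experts with full information, Frongillo et al. (2021) proved approximate truthfulness of regularized learners. Witkowski et al. (2023) introduced belief independence and used lotteries to obtain exact truthfulness in forecasting competitions. The closest work is Komiyama et al. (2025), whose model and definition we adopt. As in these last two papers, we round losses by Bernoulli draws.

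In pay-per-click auctions, deterministic truthful mechanisms have regret of order at least $T^{2/3}$ (Devanur and Kakade, 2009; Babaioff, Sharma and Slivkins, 2014). Babaioff, Kleinberg and Slivkins (2015) reduced truthfulness in expectation to monotonicity of the allocation rule and obtained $\tilde O(\sqrt T)$ regret for stochastic clicks. Slivkins (2011) posed the design of monotone bandit allocations as an open problem. For adversarial clicks, the best bound we know of is $\tilde O(N^{1/3}T^{2/3})$ (Babaioff et al., 2014).

Our base learner is the $1/2$-Tsallis algorithm (Audibert and Bubeck, 2009; Abernethy et al., 2015). Its regret analysis follows Zimmert and Seldin (2021), including the self-bounding argument also used by Wei and Luo (2018). Perturbations with tail index two appear in Honda et al. (2023), and smoothing a discontinuous estimator is a classical device in simulation (Glasserman, 2004). Comparing two runs under shared randomness is standard in stability analysis (Hardt et al., 2016). Cho and Awan (2026) pair such a coupling with a buffer that absorbs its failure probability in conformal prediction, and our linear term plays a similar role.

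Our contributions are the following.

- **Methodological.** We introduce margin weights. They need one observation per round, are unbiased, and have the same order of variance as ordinary importance weights. They are also Lipschitz in the learner's state along every sample path.
- **Theoretical.** We prove that MWB is strictly truthful for non-myopic experts and has regret $O(\sqrt{NT\log T})$. This refutes the $T^{2/3}$ conjecture and determines the minimax regret up to a factor $\sqrt{\log T}$. A second tuning also achieves polylogarithmic gap-dependent regret.
- **Application.** We obtain an ex-post monotone allocation rule with regret $O(\sqrt{NT\log T})$ for adversarial clicks.

Section 2 sets up the problem, and Section 3 describes MWB. Section 4 states its guarantees, Section 5 treats auctions, and Section 6 concludes. Appendix A contains the proofs.

## 2 Background and Motivation

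### 2.1 Truthful Forecasting with Bandit Feedback

There are $N\ge2$ experts and $T\ge2$ rounds. In round $t$, the mechanism selects an expert $I_t$, observes only that expert's report $r_{t,I_t}\in[0,1]$, and adopts it. The outcome $o_t\in\{0,1\}$ is then revealed, and the mechanism incurs the loss $\ell(r_{t,I_t},o_t)\in[0,1]$. A final selection $I_{T+1}$ follows round $T$. The loss is strictly proper, meaning that
$$
d(b,r):=\mathbb E_{o\sim \mathrm{Bernoulli}(b)}\,[\ell(r,o)-\ell(b,o)]>0\qquad\text{for all } r\ne b .
$$

A *belief* of expert $i$ is a distribution over the outcomes and the reports that the other experts would make. Following Witkowski et al. (2023), the pairs $(o_t,r_{t,-i})$ are independent across rounds, and they are independent of the mechanism's randomness. Dependence within a round is arbitrary. We write $b_{t,i}$ for the probability that this belief assigns to $o_t=1$.

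**Definition 1 (Strict truthfulness; Komiyama et al., 2025).** A mechanism is *strictly truthful* if the following holds for every expert $i$, every belief, all $1\le t<\tau\le T+1$, and every history before round $t$, including the mechanism's past random draws. The conditional probability of $I_\tau=i$ is strictly larger under the reports $(b_{t,i},\dots,b_{\tau-1,i})$ than under any other sequence of reports.

Komiyama et al. call this property *Bandit Online IC-BI*. Since it holds for each target round $\tau$ separately, it covers every nonnegative weighting of future selections.

Under honest reporting, expert $k$ has loss $\ell_{t,k}=\ell(b_{t,k},o_t)$. Beliefs and outcomes are chosen by an oblivious adversary, and the regret is
$$
R_T(j)=\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j}),\qquad R_T=\max_j R_T(j).
$$

Every bandit algorithm has regret at least $\frac1{20}\min\{\sqrt{NT},T\}$ on some table of binary losses (Auer et al., 2002, Theorem 5.1). Taking $o_t=1$ and $b_{t,k}\in\{0,1\}$ embeds any such table, scaled by $\ell(0,1)-\ell(1,1)>0$. Thus every mechanism, truthful or not, has worst-case regret $\Omega(\sqrt{NT})$ when $T\ge N$.

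### 2.2 The Tsallis Selection Rule

Given estimated cumulative losses $L\in\mathbb R^N$ and a learning rate $\eta>0$, define
$$
u^\eta_k(L)=\eta L_k+\lambda,\qquad p_k^\eta(L)=u_k^\eta(L)^{-2},
$$
where $\lambda>-\eta\min_kL_k$ is the unique value for which $\sum_kp_k^\eta(L)=1$. In particular, $u_k^\eta(L)\ge1$.

**Lemma 1.** *Let $D=L'-L$. Then*
$$
\|u^\eta(L')-u^\eta(L)\|_\infty\le\eta\,\big(\max_kD_k-\min_kD_k\big).
$$
*Moreover, if $D_i=\max_kD_k$, then $p_i^\eta(L')\le p_i^\eta(L)$.*

Hence an extra loss cannot raise the Tsallis probability of expert $i$ as long as coordinate $i$ remains the largest difference between the two runs.

### 2.3 Intuition on Ordinary versus Smooth Weights

The following rough calculation motivates the design and is not used in the proofs. Suppose that $N$ is constant, all selection probabilities are of constant order, and the estimates in two runs differ by $w\approx1$.

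1. **Ordinary weights.** With the weight $\mathbf 1\{I_t=k\}/p_k$, the runs select different experts with probability of order $\eta w$. Each disagreement moves an estimate by a constant. The accumulated variance is of order $T\eta w$, which is much larger than $w^2$ when $\eta\approx T^{-1/2}$.
2. **Smooth weights.** If the weight is Lipschitz in the state for each random draw, the updates differ by $O(\eta w)$ in every round. The accumulated variance is of order $T\eta^2w^2$, which is below $w^2$ once $\eta$ is slightly smaller than $T^{-1/2}$.

The second calculation must also hold for rarely selected experts, whose weights are large. Section 3.2 achieves this with a variance bound that does not depend on $N$.

## 3 The MWB Framework

### 3.1 Overall Procedure

Put $H=2N+T+1$, $\Lambda=\log H$ and $C=4000$. MWB takes a nondecreasing schedule $0<B_1\le\dots\le B_{T+1}$ satisfying
$$
2N\le B_t^2\le H,\qquad \sum_{t=1}^TB_t^{-2}\le\Lambda . \tag{1}
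$$
The schedule determines the learning rate and the mixing rate,
$$
\eta_t=\frac1{C\Lambda B_t},\qquad \gamma_t=\frac N{B_t^2}\le\frac12 .
$$
We use two schedules, both of which satisfy (1). **MWB-C** uses the constant schedule $B_t^2=2N+T/\Lambda$. **MWB-G** uses the growing schedule $B_t^2=2N+t$.

The state consists of loss estimates $L_t\in\mathbb R^N$ and *audit counts* $A_t\in\{0,\dots,t-1\}^N$. The counts enter through the affine rule
$$
a_k(A)=\frac1N+\frac{\bar A-A_k}{2NT},\qquad \bar A=\frac1N\sum_jA_j .
$$
This is a probability vector with entries at least $1/(2N)$. We write $e_k$ for the $k$th standard basis vector.

**Algorithm 1: Margin-Weighted Bandit (MWB)**

Set $L_1=A_1=0$. For $t=1,\dots,T+1$:

1. Set $u_t=u^{\eta_t}(L_t)$, $p_t=p^{\eta_t}(L_t)$ and $v_{t,k}=\min\{u_{t,k},B_t\}$.
2. Set $P_t=(1-\gamma_t)p_t+\gamma_t\,a(A_t)$.
3. Run Algorithm 2 on $(v_t,P_t)$ to obtain an expert $I_t$ and a weight vector $W_t$. Stop if $t=T+1$.
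4. Observe $r_{t,I_t}$ and $o_t$. Then draw, independently,
$$X_t\sim\mathrm{Bernoulli}\big(\ell(r_{t,I_t},o_t)\big),\qquad Z_t\sim\mathrm{Bernoulli}\Big(\frac{\gamma_t}{2NP_{t,I_t}}\Big).$$
5. Update $L_{t+1}=L_t+X_tW_t$ and $A_{t+1}=A_t+X_tZ_t\,e_{I_t}$.

The audit coin $Z_t$ is well defined because $P_{t,k}\ge\gamma_t/(2N)$. It ensures that each expert is selected and audited with probability exactly $\gamma_t/(2N)$, whatever the state.

### 3.2 Margin Weights

Algorithm 2 gives each expert a random nonnegative score. A strict winner is selected, and its weight is proportional to its winning margin. The weight therefore passes continuously through zero when the winner changes.

**Algorithm 2: Margin Sampling**

Input: thresholds $v\in[1,\infty)^N$ and a probability vector $P$.

1. Draw independent $V_1,\dots,V_N$ with $\mathbb P(V_k>x)=1/(3x^2)$ for $x\ge 3^{-1/2}$.
2. Compute the scores and margins
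$$h_k=\min\{(V_k-v_k)_+,\,v_k\},\qquad m_k=\Big(h_k-\max_{j\ne k}h_j\Big)_+ .$$
3. Let $\mu_k=\mathbb E\,m_k$ and $\rho_k=\mathbb P(m_k>0)$, which are deterministic functions of $v$. Set $W_k(v)=m_k/\mu_k$.
4. If some $m_k>0$, set $I=k$. Otherwise draw $I=k$ with probability $(P_k-\rho_k)/(1-\sum_j\rho_j)$.
5. Output $I$ and $W(v)$.

Because the scores are independent, $\mu_k$ and $\rho_k$ are given by one-dimensional integrals. Define the convex set
$$
\mathcal V_B=\Big\{v\in[1,B]^N:\ \sum_kv_k^{-2}\le\tfrac32\Big\}.
$$
The inputs supplied by Algorithm 1 satisfy $v_t\in\mathcal V_{B_t}$, since $\sum_kv_{t,k}^{-2}\le1+\gamma_t$. They also satisfy
$$P_{t,k}\ge\tfrac12\big(u_{t,k}^{-2}+B_t^{-2}\big)\ge\tfrac12v_{t,k}^{-2}.$$

**Proposition 1.** *Let $v,v'\in\mathcal V_B$, and let $P$ be a probability vector with $P_k\ge\frac12v_k^{-2}$ for all $k$.*

**(i) Sampling.** *Algorithm 2 is well defined, $I$ has law $P$, and $W_k(v)=0$ for $k\ne I$.*

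**(ii) Moments.** *For every $k$, we have $\mathbb E\,W_k(v)=1$, $\;0\le W_k(v)\le12v_k^2$, and $\mathbb E\,W_k(v)^2\le12v_k^2$.*

**(iii) Smoothness.** *If $W(v)$ and $W(v')$ are computed from the same $V$, then for every $k$,*
$$
\big\{\mathbb E\,(W_k(v)-W_k(v'))^2\big\}^{1/2}\le70\,\|v-v'\|_\infty,\qquad |W_k(v)-W_k(v')|\le216\,B\,\|v-v'\|_\infty .
$$

The first bound in (iii) depends on neither $N$ nor $v_k$. A small change $\delta$ in the thresholds changes $W_k$ by $O(\delta v_k)$, but only on an event of probability $O(v_k^{-2})$. These two factors cancel in the second moment.

## 4 Truthfulness and Regret Analysis

We first bound the indirect effect of one loss, then deduce exact truthfulness, and finally bound the regret.

### 4.1 Stability of the Estimates

Fix a table $x=(x_{s,k})$ of binary losses and suppose that $X_s=x_{s,I_s}$. By Proposition 1(i), the estimates obey
$$
L_{s+1,k}=L_{s,k}+x_{s,k}\,W_k(v_s),\qquad k=1,\dots,N. \tag{2}
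$$
Here $v_s$ depends only on $s$ and $L_s$. The recursion involves neither the audit counts nor the fallback draw in Algorithm 2.

**Theorem 1 (Stability).** *Fix a binary table, a starting round $t\le T+1$, a vector $L\in\mathbb R^N$, an expert $i$ and $w>0$. Run (2) from $L_t=L$ and from $L'_t=L+we_i$, with the same draws $V$ in each round. With probability at least $1-H^{-5}$,*
$$
\|L'_s-L_s-we_i\|_\infty<\frac w2\quad\text{and}\quad p'_{s,i}\le p_{s,i}\qquad\text{for all } t\le s\le T+1 .
$$

The error is proportional to $w$, however small $w$ is. A single loss thus keeps its effect even though the sampling noise in each run is far larger than that loss.

### 4.2 From Stability to Exact Truthfulness

On the failure event of Theorem 1, an extra loss might help the expert. The audit counts outweigh this possibility.

**Proposition 2 (Strict monotonicity).** *Fix $1\le t<\tau\le T+1$, an expert $i$, and a binary table for the rounds after $t$. Let $G(L,A)$ be the probability of $I_\tau=i$ when round $t+1$ starts in state $(L,A)$. Let $w\ge0$, and let $Z$ be a Bernoulli variable with mean at least $1/(2H)$. Then for all $L\in\mathbb R^N$ and $A\in\{0,\dots,t-1\}^N$,*
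$$
G(L,A)-\mathbb E_Z\,G(L+we_i,\,A+Ze_i)\ \ge\ \frac1{10H^3}.
$$

A report affects the next state only through the rounded loss. By Proposition 2, the selected expert wants that loss to be zero, and strict properness then gives truthfulness.

**Theorem 2 (Exact truthfulness).** *Under any schedule satisfying (1), MWB is strictly truthful. More precisely, fix an expert $i$, a belief, rounds $t<\tau$, and a history before round $t$. Let $\sigma$ be any reporting strategy, which may depend on earlier rounds and on the mechanism's draws so far. Then, conditionally on the history,*
$$
\mathbb P_{\mathrm{honest}}(I_\tau=i)-\mathbb P_\sigma(I_\tau=i)\ \ge\ \frac1{10H^3}\;\mathbb E_\sigma\sum_{s=t}^{\tau-1}\mathbf 1\{I_s=i\}\,d(b_{s,i},r_{s,i}). \tag{3}
$$

### 4.3 Regret Guarantees

**Theorem 3 (Regret).** *Suppose that the experts report honestly.*

**(i) MWB-C.** *For every oblivious sequence of beliefs and outcomes, $R_T=O(\sqrt{NT\log T})$.*

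**(ii) MWB-G.** *For every such sequence, $R_T=O(\sqrt{NT}\log T)$. Suppose instead that the loss vectors are random and independent across rounds, and that some expert $j$ satisfies $\mathbb E(\ell_{t,k}-\ell_{t,j})\ge\Delta_k>0$ for all $t$ and all $k\neq j$. Then*
$$
R_T(j)=O\Big(\log^3(N+T)\sum_{k\ne j}\frac1{\Delta_k}\Big).
$$

*All implied constants are universal.*

Combine Theorems 2 and 3(i) with the lower bound in Section 2.1. For $T\ge N$, the minimax regret of strictly truthful bandit mechanisms lies between $\Omega(\sqrt{NT})$ and $O(\sqrt{NT\log T})$. In particular, the conjectured $T^{2/3}$ barrier does not exist.

## 5 Application to Pay-Per-Click Auctions

Suppose that $N$ advertisers submit bids $\beta_i\in[0,1]$ before round one. An oblivious adversary fixes clicks $\kappa_{t,i}\in[0,1]$. In each round the allocation rule displays one advertiser $I_t$, observes $\kappa_{t,I_t}$, and earns welfare $\beta_{I_t}\kappa_{t,I_t}$. Regret is measured against the best fixed advertiser.

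The rule is *ex-post monotone* if, for every click table and all bids of the others, the expected number of clicks of advertiser $i$ is nondecreasing in $\beta_i$. The expectation is over the rule's own randomness.

**Corollary 1.** *MWB-C, run on the losses $\ell_{t,i}=1-\beta_i\kappa_{t,i}$, is ex-post monotone and has welfare regret $O(\sqrt{NT\log T})$. In fact, $\mathbb P(I_\tau=i)$ is nondecreasing in $\beta_i$ for each round $\tau$.*

Babaioff et al. (2015) convert any ex-post monotone rule into a mechanism that is individually rational and, for every click table, truthful in expectation. For any $\epsilon\in(0,1)$, their mechanism runs the rule once, on bids that equal the submitted ones with probability at least $1-N\epsilon$. Choosing $\epsilon=1/(NT)$ adds at most one to the regret. Corollary 1 therefore gives a truthful-in-expectation auction with regret $O(\sqrt{NT\log T})$ for adversarial clicks.

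## 6 Conclusion and Discussion

We have shown that a bandit learner can be exactly truthful for non-myopic experts while losing at most a factor $\sqrt{\log T}$ in minimax regret. Margin weights keep the indirect effect of a report below its direct effect, and the audit counts turn this high-probability statement into an exact one.

We do not know whether the factor $\sqrt{\log T}$ is necessary. It arises because the coupling must fail with polynomially small probability. Our regret bounds hold in expectation against an oblivious adversary, use a known horizon, and have unoptimized constants. The incentive in (3) is strict but only polynomially large, and it would be useful to know how strong it can be at this level of regret.

## A Proofs

### A.1 Proof of Lemma 1

Write $u=u^\eta(L)$ and $u'=u^\eta(L')$. Then $u'_k-u_k=\eta D_k+c$ for a constant $c$. Since $\sum_ku_k^{-2}=\sum_k(u'_k)^{-2}$, these differences are neither all positive nor all negative. Hence
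$$
\eta\min_kD_k+c\ \le\ 0\ \le\ \eta\max_kD_k+c .
$$
Every difference lies in this interval, which contains zero and has length $\eta(\max_kD_k-\min_kD_k)$. This proves the first claim. If $D_i$ is maximal, then $u_i'\ge u_i$, which proves the second. ∎

### A.2 Proof of Proposition 1

**Step 1. Sampling and moments.** At most one margin is positive, and $m_k>0$ implies $V_k>v_k$. Therefore
$$
\rho_k\le\frac1{3v_k^2}\le P_k,\qquad \sum_k\rho_k\le\sum_k\mathbb P(V_k>v_k)\le\frac12 .
$$
The fallback distribution is thus well defined. It is used with probability $1-\sum_j\rho_j$, so $\mathbb P(I=k)=\rho_k+(P_k-\rho_k)=P_k$.

Next,
$$
\mathbb E\,h_k=\int_{v_k}^{2v_k}\frac{dx}{3x^2}=\frac1{6v_k}.
$$
The event that all other scores vanish is independent of $h_k$ and has probability at least $1/2$. On this event $m_k=h_k$, so
$$
\mu_k\ge\frac1{12v_k}. \tag{4}
$$
In particular $W_k(v)$ is well defined and has mean one. It vanishes unless $I=k$. Since $m_k\le v_k$, (4) gives $W_k(v)\le12v_k^2$, and hence $\mathbb E\,W_k(v)^2\le12v_k^2\,\mathbb E\,W_k(v)=12v_k^2$. This proves (i) and (ii).

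**Step 2. Nearby thresholds.** Suppose that $\delta=\|v-v'\|_\infty\le1$, and use primes for quantities computed from $v'$. Fix $k$. By symmetry we may assume $v_k\le v_k'$. Then $v_k'\le v_k+1\le2v_k$.

Each $h_j$ is $1$-Lipschitz in $v_j$. Both $m_k$ and $m_k'$ vanish outside the event $E=\{V_k>v_k\}$, which has probability $1/(3v_k^2)$. Thus
$$
|m_k-m_k'|\le2\delta\,\mathbf 1_E,\qquad |\mu_k-\mu_k'|\le\frac{2\delta}{3v_k^2}.
$$
Using (4),
$$
|W_k-W_k'|=\left|\frac{m_k-m_k'}{\mu_k}+W_k'\,\frac{\mu_k'-\mu_k}{\mu_k}\right|\le24\,\delta v_k\mathbf 1_E+\frac{8\delta}{v_k}W_k' .
$$
By (ii), the $L^2$ norm of the right side is at most
$$
\frac{24\delta}{\sqrt3}+8\sqrt{12}\,\delta\,\frac{v_k'}{v_k}\le\Big(\frac{24}{\sqrt3}+16\sqrt{12}\Big)\delta\le70\delta .
$$
Its value is always at most $24\delta B+96\delta(v_k')^2/v_k\le216B\delta$.

**Step 3. Arbitrary thresholds.** The segment from $v$ to $v'$ lies in the convex set $\mathcal V_B$. Divide it into pieces of $\ell_\infty$ length at most one, apply Step 2 to each piece, and use the triangle inequality. This proves (iii). ∎

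### A.3 Proof of Theorem 1

We use the inequality of Freedman (1975). If a martingale $M$ starts at zero, has increments bounded in absolute value by $b$, and has conditional variances summing to at most $\nu$, then
$$
\mathbb P\Big(\max_s|M_s|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2\nu+2by/3}\Big).
$$

**Step 1. The indirect effect is a martingale.** Let $M_s=L_s'-L_s-we_i$, so that $M_t=0$. By (2),
$$
M_{s+1,k}-M_{s,k}=x_{s,k}\,\{W_k(v_s')-W_k(v_s)\}.
$$
The thresholds $v_s,v_s'\in\mathcal V_{B_s}$ are determined by the draws before round $s$. Both weights have conditional mean one, so each coordinate of $M$ is a martingale.

**Step 2. Increments before the first exit.** Let $\theta$ be the first $s\le T+1$ with $\|M_s\|_\infty\ge w/2$, and set $\theta=\infty$ if there is none. For $s<\theta$, all coordinates of $L_s'-L_s$ lie in $(-w/2,\,3w/2)$. Truncation at $B_s$ is $1$-Lipschitz, so Lemma 1 gives
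$$
\|v_s'-v_s\|_\infty\le2\eta_sw .
$$
By Proposition 1(iii) and (1), each coordinate of the stopped martingale $M_{s\wedge\theta}$ satisfies Freedman's hypotheses with
$$
b=432\,w\max_s\eta_sB_s=\frac{432\,w}{C\Lambda},\qquad 
\nu=140^2w^2\sum_{s=1}^T\eta_s^2\le\frac{19600\,w^2}{C^2\Lambda}.
$$

**Step 3. Concentration.** Take $y=w/2$. Since $C=4000$,
$$
\frac{2\nu+2by/3}{y^2}\le\frac1\Lambda\Big(\frac{156800}{C^2}+\frac{576}{C}\Big)=\frac{0.1538}{\Lambda}\le\frac1{6\Lambda}.
$$
A union bound over coordinates gives $\mathbb P(\theta<\infty)\le2NH^{-6}\le H^{-5}$.

On the event $\theta=\infty$, coordinate $i$ of $L_s'-L_s$ exceeds $w/2$ and every other coordinate is below $w/2$. Lemma 1 then gives $p'_{s,i}\le p_{s,i}$ for all $s$. ∎

### A.4 Proof of Proposition 2

**Step 1. Separating the two parts of the state.** Given the past, the expected increment of $A_{s,k}$ in round $s$ is
$$
P_{s,k}\cdot\frac{\gamma_s}{2NP_{s,k}}\cdot x_{s,k}=\frac{\gamma_s\,x_{s,k}}{2N},
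$$
which does not depend on the state. Since $a_i$ is affine, $\mathbb E\,a_i(A_\tau)=a_i(A)+c_0$ for a constant $c_0$ that does not depend on $(L,A)$. By (2), $\mathbb E\,p_{\tau,i}$ is a function $f(L)$ of the starting estimates alone. Since $I_\tau$ has conditional law $P_\tau$,
$$
G(L,A)=(1-\gamma_\tau)f(L)+\gamma_\tau\{a_i(A)+c_0\}.
$$

**Step 2. Comparing the two effects.** Theorem 1 gives $f(L+we_i)\le f(L)+H^{-5}$ for $w>0$, and this is trivial for $w=0$. Since $\gamma_\tau\ge N/H$, $N\ge2$ and $T\le H$,
$$
\gamma_\tau\{a_i(A)-a_i(A+e_i)\}=\gamma_\tau\,\frac{1-1/N}{2NT}\ge\frac1{4H^2}.
$$
Consequently,
$$
G(L,A)-\mathbb E_Z\,G(L+we_i,A+Ze_i)\ \ge\ \frac1{2H}\cdot\frac1{4H^2}-\frac1{H^5}\ \ge\ \frac1{10H^3},
$$
where the last inequality uses $H\ge7$. ∎

### A.5 Proof of Theorem 2

Fix $i$, its belief, and $\tau$. All probabilities refer to this belief and to the mechanism's randomness.

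**Step 1. The value of honest continuation.** For $s\le\tau$, let $F_s(L,A)$ be the probability of $I_\tau=i$ when round $s$ starts in state $(L,A)$ and expert $i$ is honest from then on. The belief is independent across rounds and the mechanism uses fresh randomness. This probability therefore depends on the history only through the state.

Realize the rounding in each round $s'$ with an independent uniform variable $\zeta_{s'}$ on $[0,1]$, and set
$$x_{s',k}=\mathbf 1\{\zeta_{s'}<\ell(r_{s',k},o_{s'})\},\qquad\text{where } r_{s',i}=b_{s',i}.$$
Under honest continuation, $X_{s'}=x_{s',I_{s'}}$. The table $(x_{s'})_{s'>s}$ is independent of rounds $1,\dots,s$ and of all other randomness of the mechanism.

Thus $F_{s+1}$ is an average of the functions $G$ in Proposition 2, with respect to a law on tables that does not depend on the state. The conclusion of that proposition therefore holds for $F_{s+1}$.

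**Step 2. One report.** Fix $s<\tau$. Condition on the history and on all draws made before the report in round $s$. If $I_s\ne i$, expert $i$ has no influence on the next state.

If $I_s=i$, the next state is $(L_s,A_s)$ when $X_s=0$. It is $(L_s+W_{s,i}e_i,\,A_s+Z_se_i)$ when $X_s=1$. The coin $Z_s$ is drawn after the report, independently of $X_s$, and has mean at least $\gamma_s/(2N)\ge1/(2H)$. The outcome $o_s$ is still $\mathrm{Bernoulli}(b_{s,i})$ under the conditioning. Hence a report $r$ gives $F_{s+1}(L_{s+1},A_{s+1})$ the conditional expectation
$$
F_{s+1}(L_s,A_s)-c_s\,\mathbb E_{o\sim\mathrm{Bernoulli}(b_{s,i})}\,\ell(r,o),
$$
where
$$
c_s=F_{s+1}(L_s,A_s)-\mathbb E_{Z_s}F_{s+1}(L_s+W_{s,i}e_i,\,A_s+Z_se_i)\ge\frac1{10H^3}
$$
by Step 1. The coefficient $c_s$ does not depend on $r$. Reporting $r$ instead of $b_{s,i}$ therefore lowers this expectation by exactly $c_s\,d(b_{s,i},r)$.

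**Step 3. Summing over rounds.** By definition, $F_s(L_s,A_s)$ is the expectation of $F_{s+1}(L_{s+1},A_{s+1})$ given the history before round $s$ and an honest report in that round. Step 2 gives
$$
\mathbb E_\sigma\big[F_s(L_s,A_s)-F_{s+1}(L_{s+1},A_{s+1})\big]=\mathbb E_\sigma\big[\mathbf 1\{I_s=i\}\,c_s\,d(b_{s,i},r_{s,i})\big].
$$
Sum over $s=t,\dots,\tau-1$. The left side telescopes to $\mathbb P_{\mathrm{honest}}(I_\tau=i)-\mathbb P_\sigma(I_\tau=i)$, which proves (3).

In every state, expert $i$ is selected with probability at least $1/(2H)$. So the right side of (3) is positive for every fixed sequence of reports that differs from the beliefs in some round. This is strict truthfulness. ∎

### A.6 Proof of Theorem 3

Fix the loss table and a comparator $j$. Put
$$g_t=X_tW_t,\qquad S_t=\sum_{k\ne j}\sqrt{p_{t,k}}\le\sqrt N .$$
Let $\mathbb E_t$ denote expectation given the rounds before $t$. With the uniform variables of Section A.5, we have $g_{t,k}=\mathbf 1\{\zeta_t<\ell_{t,k}\}W_{t,k}$. Proposition 1(ii) and $v_{t,k}\le u_{t,k}$ give
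$$
\mathbb E_t\,g_{t,k}=\ell_{t,k},\qquad 0\le g_{t,k}\le12u_{t,k}^2,\qquad \mathbb E_t\,g_{t,k}^2\le12u_{t,k}^2 . \tag{5}
$$
Define the potential
$$
\Phi_t(L)=\min_q\Big\{\langle L,q\rangle-\frac2{\eta_t}\Big(\sum_k\sqrt{q_k}-1\Big)\Big\},
$$
where $q$ ranges over probability vectors.

**Step 1. One round.** Drop the index $t$. Let $z\in\mathbb R^N$ satisfy $\eta z_k\ge-u_k/2$ for all $k$. Recall that $u_k=\eta L_k+\lambda$, and note that $cy-2\sqrt y\ge-1/c$ for $c>0$ and $y\ge0$. Therefore
$$
\eta\,\Phi(L+z)=\min_q\sum_k\big\{(u_k+\eta z_k)q_k-2\sqrt{q_k}\big\}+2-\lambda\ \ge\ -\sum_k\frac1{u_k+\eta z_k}+2-\lambda .
$$
For $z=0$, equality holds at $q=p$, so $p$ is the minimizer in $\Phi(L)$. Subtracting the two expressions gives
$$
\Gamma(z):=\langle p,z\rangle-\Phi(L+z)+\Phi(L)\le\sum_k\frac{\eta z_k^2}{u_k^2(u_k+\eta z_k)}\le2\eta\sum_k\frac{z_k^2}{u_k^3}. \tag{6}
$$
Also, $\Gamma$ is unchanged when the same constant is added to every coordinate of $z$.

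If $p_j<1/2$, apply (6) with $z=g$. By (5), $\mathbb E_t\Gamma(g)\le24\eta\sum_k\sqrt{p_k}$. This is at most $48\eta S$, because $\sqrt{p_j}\le\sqrt{1-p_j}\le S$.

If $p_j\ge1/2$, then $u_j^2\le2\le u_k^2$ for $k\ne j$, and $g_j\le24$. Since $\eta\le1/48$, we may apply (6) with $z_k=g_k-g_j$. Here $z_j=0$, and for $k\ne j$,
$$\mathbb E_t\,z_k^2\le\mathbb E_t\,g_k^2+\mathbb E_t\,g_j^2\le24u_k^2.$$
In both cases we obtain
$$
\mathbb E_t\,\Gamma_t(g_t)\le48\,\eta_tS_t. \tag{7}
$$

**Step 2. Summing the potentials.** Set $1/\eta_0=0$. For $t\ge2$, evaluate the objective of $\Phi_{t-1}(L_t)$ at $p_t$. Since $\sum_k\sqrt{p_{t,k}}-1\le S_t$ and $\eta_t\le\eta_{t-1}$,
$$
\Phi_{t-1}(L_t)-\Phi_t(L_t)\le2\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)S_t .
$$
Likewise $-\Phi_1(0)\le2S_1/\eta_1$, and choosing $q=e_j$ gives $\Phi_T(L_{T+1})\le L_{T+1,j}$. Hence
$$
\sum_{t=1}^T\{\Phi_t(L_{t+1})-\Phi_t(L_t)\}\le L_{T+1,j}+2\sum_{t=1}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)S_t .
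$$
We have $\mathbb E_t\,\ell_{t,I_t}\le\langle p_t,\ell_t\rangle+\gamma_t$, and $\sum_{t\le T}\gamma_t\le N\Lambda$ by (1). Combining these facts with (5) and (7),
$$
R_T(j)\le N\Lambda+\sum_{t=1}^T\Big\{2\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)+48\eta_t\Big\}\,\mathbb E\,S_t . \tag{8}
$$

For the worst-case bounds we may assume $N\le T$, since otherwise $R_T\le T\le\sqrt{NT}$. In that case $\Lambda=O(\log T)$.

**Step 3. The constant schedule.** With $B^2=2N+T/\Lambda$, (8) gives
$$
R_T\le N\Lambda+2C\Lambda B\sqrt N+\frac{48\,T\sqrt N}{C\Lambda B}=O\big(N\Lambda+\sqrt{NT\Lambda}\big).
$$
If $N\Lambda\le T$, then $N\Lambda\le\sqrt{NT\Lambda}$. Otherwise $R_T\le T\le\sqrt{NT\Lambda}$. This proves (i).

**Step 4. The growing schedule.** With $B_t^2=2N+t$, we have $2S_1/\eta_1\le4CN\Lambda$ and $48\eta_t\le C\Lambda/\sqrt t$. For $t\ge2$,
$$2\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)=\frac{2C\Lambda}{B_t+B_{t-1}}\le \frac{C\Lambda}{\sqrt t}.$$
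Thus, for all $N$ and $T$,
$$
R_T(j)\le5CN\Lambda+2C\Lambda\sum_{t=1}^T\frac{\mathbb E\,S_t}{\sqrt t}. \tag{9}
$$
The bound $S_t\le\sqrt N$ gives the worst-case claim in (ii).

In the stochastic case, (9) remains valid after averaging over the loss table. The vector $P_t$ is independent of $\ell_t$ and satisfies $P_t\ge p_t/2$, so
$$R_T(j)\ge\frac12\sum_{t=1}^T\sum_{k\ne j}\Delta_k\,\mathbb E\,p_{t,k}.$$
Subtract this inequality from twice (9), and use $c\sqrt y-\Delta y/2\le c^2/(2\Delta)$. We obtain
$$
\begin{aligned}
R_T(j)&\le10CN\Lambda+\sum_{t=1}^T\sum_{k\ne j}\mathbb E\Big[4C\Lambda\sqrt{\frac{p_{t,k}}t}-\frac{\Delta_kp_{t,k}}2\Big]\\
&\le10CN\Lambda+8C^2\Lambda^2\sum_{t=1}^T\frac1t\sum_{k\ne j}\frac1{\Delta_k}.
\end{aligned}
$$
Finally, $\sum_{t\le T}1/t\le2\Lambda$, and $N\le2\sum_{k\ne j}1/\Delta_k$ because $\Delta_k\le1$. This proves the gap-dependent bound. ∎

### A.7 Proof of Corollary 1

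Fix a loss table with entries in $[0,1]$ and vary one entry $\ell_{t,i}$. If $t\ge\tau$, this does not affect $I_\tau$. If $t<\tau$, it affects the process only through the probability of $X_t=1$ on the event $I_t=i$. By Proposition 2, averaged over the rounding of later losses, $X_t=1$ gives a smaller conditional probability of $I_\tau=i$ than $X_t=0$. Hence $\mathbb P(I_\tau=i)$ is nonincreasing in each $\ell_{t,i}$.

Raising $\beta_i$ weakly lowers every loss of advertiser $i$ and leaves the other losses unchanged. Changing these entries one at a time shows that $\mathbb P(I_\tau=i)$ is nondecreasing in $\beta_i$. So is the expected number of clicks, $\sum_{\tau\le T}\kappa_{\tau,i}\,\mathbb P(I_\tau=i)$.

The welfare regret equals the regret for the losses $1-\beta_i\kappa_{t,i}$. The proof of Theorem 3(i) applies to every table with entries in $[0,1]$, which gives the stated bound. ∎
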